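# Sharp Reconstruction Error of the Legendre Memory in Anamnesic Neural ODEs

Claude

*Autonomous unpublished manuscript*

## Abstract

PolyODE is a neural ODE that stores its recent past in $N$ Legendre coefficients. Its reconstruction guarantee, due to De Brouwer and Krishnan (2023), gives a mean square error of order $N^{-1/2}$ and grows with the number of observations. It also concerns the exact Legendre projection, which the model does not compute. We analyse the coefficients that the model does compute. We prove a mean square bound of optimal order $N^{-1}$ that is uniform in time and has no factor counting the observations. For separated observations, its leading term is controlled by the training loss. Events that have left the window are forgotten at an exponential rate of exact order $N^{1/3}$. Finally, for every input of bounded variation, we determine the limit of $N$ times the mean square error in closed form. Each jump inside the window costs strictly more than it does under exact projection.

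## 1 Introduction

A representation of a time series is more useful if the past can be read back from it. PolyODE (De Brouwer and Krishnan, 2023) obtains this property by feeding the prediction of a neural ODE, called the forward process, into the translated Legendre memory of Voelker et al. (2019) and Gu et al. (2020). The forward process is reset to the data at each observation, so the memory receives a discontinuous signal.

The main theorem of De Brouwer and Krishnan (their Result 4.1) bounds the mean square reconstruction error on a window of length $\Delta$ by

$$
C_0\frac{\Delta^2L^2(K+1)^2}{N(2N-1)}+C_1\Delta L(K+1)S_K\,\zeta(\tfrac32,N)+C_2S_K^2\,\zeta(\tfrac32,N). \tag{1}
$$

Here $L$ is the Lipschitz constant between observations, $K$ is the number of observations in the window, and $S_K$ is the sum of the absolute jumps. The Hurwitz zeta function satisfies $\zeta(\frac32,N)\sim2N^{-1/2}$.

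The proof of (1) treats the state as the exact projection of the window. Under that assumption, classical approximation theory already gives a better rate. The assumption is the real difficulty. Updating the exact projection requires the value that is leaving the window, and the memory replaces this value by its own estimate. Errors are therefore fed back into the state, and (1) can fail for the computed coefficients (Section 5). We give a sharp analysis with this feedback included.

**Contributions**

(1) We bound the mean square error of the computed memory by a constant times $\Delta^2L^2/N^2+Q/N$, for all $N$ and all times. Here $Q$ is a discounted quadratic measure of the jumps. The bound follows from an inequality valid for every locally square-integrable input.

(2) We find the exact leading term of the error for all inputs of bounded variation.

(3) We show that the rates for the Lipschitz part, for the jumps and for forgetting all have optimal order.

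## 2 Related work

*Exact Legendre projections:* Optimal rates are known under Sobolev assumptions (Canuto and Quarteroni, 1982) and bounded variation assumptions (Liu et al., 2020; Wang, 2021). For state space models, Solozabal et al. (2026) show that one jump forces an $L^2$ error of order $N^{-1/2}$. We claim no novelty for the rates of the exact projection. The error bound of Gu et al. (2020, Proposition 6) and the analysis of Park et al. (2024) concern the *scaled* Legendre memory, whose state is an exact projection.

*The translated memory as a numerical scheme:* The translated memory realizes a Padé approximant of a delay (Voelker et al., 2019) and is closely related to the Legendre tau method (Ito and Teglas, 1983). It is also the upwind discontinuous Galerkin method for transport on a single element.

For that method, Castillo et al. (2002) prove a rate $N^{-m}$. In our setting their bound uses $m+1$ derivatives of the input, integrated over the whole past. Liu et al. (2026) sharpen the estimates for algebraic singularities. Both analyses require regularity of the time derivative of the solution, which is a Dirac mass for a travelling jump. We need only $m$ derivatives, obtain bounds uniform in time, and allow jumps.

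*Techniques:* Energy estimates for Legendre schemes are classical (Gottlieb and Orszag, 1977). Dubiner (1987) studied such schemes asymptotically. The threshold frequency $2N$ and its transition zone of width $N^{1/3}$ appear in the dispersion analysis of Ainsworth (2004). Our proofs also use a moment identity in the style of Stein's method, standard wave-packet estimates, and Wiener's argument for isolating the jumps of a function of bounded variation. To our knowledge, the weighted bounds and the limit formula below are new.

## 3 Background

**The translated Legendre memory:** Let $P_n$ be the Legendre polynomials. The functions $\ell_n(x)=\sqrt{2n+1}\,P_n(1-2x)$ are orthonormal on $[0,1]$. Given an input $f$, the state $\mathbf c=(c_0,\dots,c_{N-1})$ solves

$$
\Delta\,\mathbf c'(t)=-A\mathbf c(t)+Bf(t),\qquad \mathbf c(0)=0, \tag{2}
$$

where

$$
B_n=\sqrt{2n+1},\qquad A_{nk}=B_nB_k\begin{cases}1,&k\le n,\\(-1)^{n-k},&k>n.\end{cases}
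$$

**Reverse reconstruction:** The value $f(t-\Delta x)$, which has *age* $x\in[0,1]$, is estimated by $u(t,x)=\sum_{n<N}c_n(t)\ell_n(x)$. We write

$$
e(t,x)=u(t,x)-f(t-\Delta x),\qquad \mathcal E_N(t)^2=\int_0^1e(t,x)^2\,dx .
$$

This is the mean square error of (1), evaluated on the solution of (2).

## 4 Methodology

**Problem Setup.** PolyODE runs one copy of (2) per coordinate, so we take $f$ to be one coordinate of the forward process. Inputs are real, locally square-integrable, and zero at negative times. A nonzero initial value counts as a jump at time $0$.

The state depends on the whole past, so a valid bound must give some weight to ages above $1$. We set

$$
\gamma=\frac{N^{1/3}}{11},\qquad w(\tau)=e^{-2\gamma(\tau-1)_+},\qquad \|g\|_{w,t}^2=\int_0^\infty w(\tau)\,g(t-\Delta\tau)^2\,d\tau .
$$

The weight equals $1$ on the window and decays beyond it over ages of order $N^{-1/3}$.

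### 4.1 Bounds for every dimension and every time

**Result 4.1.** *Suppose that, up to time $t$, the input has finitely many jumps $J_i$ at times $t_i$ and is $L$-Lipschitz between them. Let $\tau_i=(t-t_i)/\Delta$. For every $N\ge1$,*

$$
\mathcal E_N(t)\le\frac{12\,\Delta L}{N}+11\sqrt{\frac QN},\qquad 
Q=\sum_{i,j:\ |\tau_i-\tau_j|<1/N}\sqrt{w(\tau_i)w(\tau_j)}\;|J_iJ_j| .
$$

We always have $Q\le(\sum_i\sqrt{w(\tau_i)}\,|J_i|)^2$. If observations are at least $\Delta/N$ apart, then $Q=\sum_iw(\tau_i)J_i^2$. The jumps are the prediction errors at the observations, so in this case $Q$ is at most the PolyODE training loss $\sum_iJ_i^2$.

Result 4.1 also implies (1) in its original setting. Subtract from $f$ its value at the start of the window, and set it to zero before the window. This leaves the exact projection error unchanged, and that error is at most $\mathcal E_N(t)$. Its square is therefore at most $265(\Delta^2L^2/N^2+S_K^2/N)$.

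We deduce Result 4.1 from a statement that assumes no piecewise structure.

**Result 4.2.** *For every input, every $N\ge1$ and every $t\ge0$,*

$$
\mathcal E_N(t)\le2\sqrt{22}\sup_{0<h\le\Delta/N}\|f-f(\cdot-h)\|_{w,t}. \tag{3}
$$

*If $f\in H^m_{\rm loc}(\mathbb R)$ for an integer $0\le m\le N$, then*

$$
\mathcal E_N(t)\le\sqrt{22}\,(\Delta/N)^m\,\|f^{(m)}\|_{w,t}. \tag{4}
$$

The computed memory thus attains the Sobolev rates of the exact projection, with one constant for all orders. Both results are proved in Appendix C.

### 4.2 The exact leading term

**Result 4.3.** *Let $f$ have bounded variation on $[0,t]$, with jumps $J_i$ at distinct ages $\tau_i\ge0$. Then*

$$
\lim_{N\to\infty}N\,\mathcal E_N(t)^2=\sum_i\kappa(\tau_i)J_i^2 ,
$$

*where, with $\bar\tau=\min(\tau,\frac12)$,*

$$
\pi\kappa(\tau)=\begin{cases}\sqrt{\bar\tau(1-\bar\tau)}+\Gamma(\bar\tau)-\Gamma(\tau/2),&0\le\tau<1,\\ 1/4,&\tau=1,\\ 0,&\tau>1,\end{cases}
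$$

*and*

$$
\Gamma(x)=2\arcsin\sqrt x-\sqrt{x(1-x)}-\sqrt{\frac{x}{1-x}} .
$$

To leading order, the reconstruction error of PolyODE is therefore its training loss, weighted by age and divided by $N$. Since $\kappa>0$ on $(0,1]$, the jump term of Result 4.1 has optimal order. The proof is in Appendix D. The remaining two rates are also optimal, as Appendix E shows.

**Result 4.4.** *(a) For every $N$ and every $t\ge\Delta$, some $L$-Lipschitz input has $\mathcal E_N(t)\ge\Delta L/(10N)$.*

*(b) Let $f$ be a unit step. As $t\to\infty$, the error is $O(e^{-N^{1/3}t/(11\Delta)})$. For all sufficiently large $N$, it is not $O(e^{-4N^{1/3}t/\Delta})$.*

## 5 Example: a single update

Take a unit step of age $\tau$. This is the forward process of a PolyODE with zero vector field and one observation.

**Outside the window.** If $\tau>1$, then $L=K=S_K=0$ and (1) vanishes. The exact coefficient vector is $\mathbf e_0=(1,0,\dots,0)$. Since $A\mathbf e_0=B$, the computed one is $\mathbf e_0-e^{-\tau A}\mathbf e_0\ne\mathbf e_0$. Hence (1) does not hold for the computed state.

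**Inside the window.** For $0<\tau<1$, the exact coefficient of degree $n\ge1$ is $(P_{n-1}-P_{n+1})(1-2\tau)/(2\sqrt{2n+1})$. By Laplace's asymptotic formula for $P_n$, the squared projection error is asymptotic to $\sqrt{\tau(1-\tau)}/(\pi N)$. The table compares the limits of $\pi N$ times the squared error.

| Age $\tau$ | $1/4$ | $1/2$ | $3/4$ | $\tau\uparrow1$ |
|---|---|---|---|---|
| Exact projection | 0.433 | 0.500 | 0.433 | 0 |
| Computed memory | 0.456 | 0.534 | 0.511 | 0.500 |

Because $\Gamma$ is strictly increasing on $[0,\frac12]$, the computed memory has the larger constant at every age in $(0,1)$. The ratio is unbounded as $\tau\uparrow1$. In particular, the computed error cannot be bounded by a universal multiple of the projection error.

## 6 Conclusion

The memory integrated by PolyODE has the same worst-case rates as an exact Legendre projection, but a different leading constant. Our bounds hold at all times and relate reconstruction to the training loss. Like (1), they compare the reconstruction with the forward process. They do not include the error of the numerical solver, and the constants in Results 4.1 and 4.2 have not been optimized.

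# Appendix

We rescale time so that $\Delta=1$. Norms and inner products without subscripts are those of $L^2(0,1)$.

## A Dynamics of the reconstruction error

### A.1 Energy identities

Let $p_n(x)=P_n(1-2x)$ and

$$
R=\tfrac12(p_{N-1}+p_N),\qquad Z=\sum_{n<N}\ell_n(0)\ell_n .
$$

Standard Legendre identities give

$$
Z=-R',\qquad R(0)=1,\qquad R(1)=0,\qquad \|R\|^2=\frac{N}{4N^2-1}.
$$

Also, $\langle Z,v\rangle=v(0)$ for every polynomial $v$ of degree below $N$. We introduce three scalar signals:

$$
\varepsilon(t)=f(t)-u(t,0),\qquad d(t)=u(t,1)-f(t-1),\qquad b(t)=f(t)-\langle Z,f(t-\cdot)\rangle .
$$

We have $A_{nk}=\langle\ell_k',\ell_n\rangle+\ell_k(0)\ell_n(0)$. This follows from orthogonality when $k\le n$, and from one integration by parts when $k>n$. Hence (2) is equivalent to

$$
u_t+u_x=\varepsilon Z. \tag{5}
$$

Pairing with $u$ gives, also for complex solutions,

$$
\frac d{dt}\|u\|^2=|f|^2-|\varepsilon|^2-|u(t,1)|^2. \tag{6}
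$$

For smooth real $f$, the error satisfies $e_t+e_x=\varepsilon Z$. Moreover $e(t,0)=-\varepsilon$, $e(t,1)=d$ and $\langle Z,e\rangle=b-\varepsilon$. Pairing with $e$ gives

$$
\frac d{dt}\|e\|^2=2\varepsilon b-\varepsilon^2-d^2\le b^2. \tag{7}
$$

The integrated forms of (6) and (7) extend to all inputs by density.

### A.2 Transfer functions

Define

$$
y_n(s)=\sum_{j=0}^n\frac{(n+j)!}{j!\,(n-j)!}s^{-j},\qquad D=\frac{y_N+y_{N-1}}2,\qquad F=(-1)^N\frac{y_N-y_{N-1}}2 .
$$

Since $p_n^{(j)}(0)=(-1)^j\frac{(n+j)!}{j!(n-j)!}$ and $p_n(1-x)=(-1)^np_n(x)$, we have

$$
\sum_{j\ge0}R^{(j)}(0)(-s)^{-j}=D(s),\qquad \sum_{j\ge0}R^{(j)}(1)(-s)^{-j}=F(-s).
$$

The polynomial $U=\sum_{j\ge1}(-s)^{-j}R^{(j)}$ solves $sU+U'=Z$. Thus $u=e^{st}U$ solves (5) with $\varepsilon=e^{st}$, $f=D(s)e^{st}$ and $u(t,1)=F(-s)e^{st}$. The transfer functions from $f$ to $\varepsilon$, $b$ and $d$ are therefore, respectively,

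$$
\begin{aligned}
H(s)&=1/D(s),\\
\rho(s)&=s\int_0^1R(x)e^{-sx}dx=D(-s)-e^{-s}F(s),\\
T(s)&=F(-s)/D(s)-e^{-s}=-e^{-s}\rho(-s)H(s).
\end{aligned}\tag{8}
$$

Both expressions for $\rho$ follow from $Z=-R'$ by integration by parts.

For real $r\neq0$, applying (6) to $e^{irt}U$ gives $|D(ir)|^2-|F(ir)|^2=1$. The modulus formula for spherical Hankel functions (DLMF §10.49(iv)) reads

$$
|y_n(ir)|^2=\sum_{k=0}^n\binom{2k}k\frac{(n+k)!}{(n-k)!}\,r^{-2k}.
$$

Averaging over $n=N-1,N$ yields

$$
|D(ir)|^2+|F(ir)|^2=G(r):=\sum_{k=0}^Ng_kr^{-2k},\qquad g_k=\binom{2k}k\prod_{j=0}^{k-1}(N^2-j^2).
$$

Put $M=(1+G)/2$. Then $|D(ir)|^2=M(r)$, so $D(s)D(-s)=M(s/i)$ as rational functions. Since $g_0=1$ and $g_N/2=((2N-1)!/(N-1)!)^2\ge N^{2N}$, for $r>0$ we have

$$
M(r)\ge q(r)^{-2},\qquad q(r):=\min(1,r/N)^N. \tag{9}
$$

The function $H(s)=1-B^\top(s+A)^{-1}B=1/D(s)$ has exactly $N$ poles, counted with multiplicity. They are therefore all the eigenvalues of $-A$. By (6) with $f=0$, they lie in the closed left half-plane. None lies on the imaginary axis, where $|H|\le1$.

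The system is thus stable, and we may also start it at time $-\infty$ with any $f\in L^2(\mathbb R)$. For such inputs, (6) and (7) give

$$
\mathcal E_N(t)\le2\|f\|_{L^2(\mathbb R)},\qquad \mathcal E_N(t)\le\|b\|_{L^2(\mathbb R)}. \tag{10}
$$

## B Estimates in a strip of width $N^{1/3}$

Throughout this appendix, $r=|s|>0$.

**Lemma B.1.** *If $|\operatorname{Re}s|\le\gamma$, then $|D(s)D(-s)|\ge M(r)/2$.*

*Proof.* Let $k$ be a random integer with probabilities $\lambda_k=g_kr^{-2k}/G(r)$. Set

$$
k_0=\sqrt{(N^2-r^2/4)_+},\qquad V=\mathbb E(k-k_0)^2,\qquad W=\mathbb E\big[(k+\tfrac12)(k-k_0)^2\big].
$$

We first show that $V\le6r^2N^{-2/3}$. With $\lambda_{N+1}=0$, the probabilities satisfy

$$
r^2(k+1)\lambda_{k+1}=4(k+\tfrac12)(N^2-k^2)\lambda_k,\qquad 0\le k\le N. \tag{11}
$$

If $r\ge2N$, then $k_0=0$, and summing (11) gives $4W=4N^2\mathbb E(k+\frac12)-r^2\mathbb Ek\le r^2/2$.

If $r<2N$, multiply (11) by $\phi(k)=(k-k_0)/(k+k_0)$ and sum. Using $N^2=k_0^2+r^2/4$, we get

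$$
4W=r^2\,\mathbb E\Big[\tfrac12\phi(k)+k\big(\phi(k)-\phi(k-1)\big)\Big].
$$

The last term is read as zero for $k=0$. For $k\ge1$ it equals $2kk_0/((k+k_0)(k-1+k_0))\le2$. In both cases, therefore, $W\le\frac58r^2$.

For $r<2N$ and $k\le k_0$, equation (11) gives $(k+1)\lambda_{k+1}-k\lambda_k\ge\lambda_k/2$. Telescoping shows that $\sum_{k\le j}\lambda_k\le(2j+1)\lambda_j$ for $j\le k_0$. Hence

$$
2W\ge\sum_{k\le k_0}\lambda_k\sum_{k\le j\le k_0}(k_0-j)^2\ge\tfrac13\,\mathbb E(k_0-k)_+^3 .
$$

The outer inequality is trivial when $k_0=0$. Since $\max(k,k_0)=k+(k_0-k)_+$, it follows that

$$
\mathbb E\big[\max(k,k_0)(k-k_0)^2\big]\le7W\le5r^2 .
$$

Thus $k_0V\le5r^2$, and Jensen's inequality gives $V^{3/2}\le5r^2$. For $r\le N$, use the first bound and $k_0\ge\sqrt3N/2$. For $r\ge N$, use the second. Both give $V\le6r^2N^{-2/3}$.

Now write $s/i=\pm re^{i\theta}$ with $|\theta|\le\pi/2$. Then $r|\sin\theta|\le\gamma$, so $|\theta|\le\pi\gamma/(2r)$. Multiplying by $e^{2ik_0\theta}$ and taking real parts gives

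$$
2|D(s)D(-s)|=\big|1+G(r)\,\mathbb Ee^{-2ik\theta}\big|\ge1+G(r)-2\theta^2\big(k_0^2+G(r)V\big).
$$

Because $\lambda_0=1/G(r)$, we have $k_0^2\le G(r)V$. The right side is therefore at least $2M(r)(1-4\theta^2V)$. Finally, $4\theta^2V\le6\pi^2/121<\frac12$. ∎

**Lemma B.2.** *If $\operatorname{Re}s\ge0$, then $|D(s)|^2+|F(s)|^2\le e^{\operatorname{Re}s}G(r)$. If also $r\le N$, then $|\rho(s)|\le e^{-\gamma/2}q(r)$.*

*Proof.* The function $v(s)=e^{-s/2}y_n(s)$ solves $v''=(\frac14+n(n+1)s^{-2})v$. On a ray $s=re^{i\theta}$ with $0<\theta<\pi/2$, this gives

$$
\partial_r\operatorname{Im}(\bar v\,\partial_rv)=\tfrac14\sin(2\theta)\,|v|^2\ge0 .
$$

Both $v$ and $\partial_rv$ vanish at infinity on the ray, so $\operatorname{Im}(\bar v\,\partial_rv)\le0$. Consequently

$$
\partial_\theta|v|^2=-2r\operatorname{Im}(\bar v\,\partial_rv)\ge0.
$$

By continuity and conjugation, $|v(s)|\le|v(ir)|$ on the closed right half-plane. Squaring and averaging over $n=N-1,N$ proves the first claim.

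Rodrigues' formula and $n$ integrations by parts give

$$
\Big|\int_0^1p_n(x)e^{-sx}dx\Big|\le\frac{r^n}{n!}\int_0^1x^n(1-x)^ndx=\frac{(r/2)^n}{(2n+1)!!}.
$$

By concavity of the logarithm, $\log(2j-1)\ge\frac12\int_{2j-2}^{2j}\log y\,dy$. Hence $(2N-1)!!\ge(2N/e)^N$. For $r\le N$ we obtain

$$
|\rho(s)|\le\frac{(r/2)^N}{(2N-1)!!}\Big(1+\frac r{4N+2}\Big)\le\frac54\Big(\frac e4\Big)^Nq(r).
$$

The second claim follows because $\gamma/2\le N/22$ and $\frac54(e^{23/22}/4)^N<1$. ∎

**Lemma B.3.** *The functions $H$ and $T$ have no poles in $\operatorname{Re}s\ge-\gamma$. For $-\gamma\le\operatorname{Re}s\le0$,*

$$
|H(s)|^2+|T(s)|^2\le17e^{2\gamma}q(r)^2 .
$$

*Proof.* The absence of poles follows from stability and Lemma B.1. Apply Lemma B.2 at $-s$, and use Lemma B.1, the bound $G\le2M$, and (9):

$$
|H(s)|^2=\frac{|D(-s)|^2}{|D(s)D(-s)|^2}\le\frac{8e^\gamma}{M(r)}\le8e^\gamma q(r)^2,
$$

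$$
\Big|\frac{F(-s)}{D(s)}\Big|=\frac{|F(-s)D(-s)|}{|D(s)D(-s)|}\le\frac{e^\gamma G(r)/2}{M(r)/2}\le2e^\gamma .
$$

For $r\ge N$, this gives $|T(s)|\le3e^\gamma=3e^\gamma q(r)$. For $r\le N$, equation (8) and Lemma B.2 give $|T(s)|\le e^{\gamma/2}|H(s)|\le\sqrt8\,e^\gamma q(r)$. Adding the squares proves the bound. ∎

## C Proofs of the finite-dimensional bounds

### C.1 Proof of Result 4.2

We first prove (4). By causality, we may set $f^{(m)}=0$ after time $t$. Write $f=f_{\rm new}+f_{\rm old}$, where the two terms are the $m$-fold primitives from $-\infty$ of

$$
g_{\rm new}=f^{(m)}\mathbb 1_{(t-1,t]},\qquad g_{\rm old}=f^{(m)}\mathbb 1_{(-\infty,t-1]}.
$$

The error is linear in the input. We write $\mathcal E[v]$ for its norm at time $t$ when the input is $v$.

**The recent part.** Let $v\in H^m(\mathbb R)$, and split it into frequencies $|\omega|\le N$ and $|\omega|>N$. For the low frequencies, use the second bound in (10) and $|\rho(i\omega)|\le(|\omega|/N)^m$. For the high frequencies, use the first bound in (10). Then

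$$
\mathcal E[v]\le N^{-m}\big(\|v_{\rm low}^{(m)}\|_{L^2(\mathbb R)}+2\|v_{\rm high}^{(m)}\|_{L^2(\mathbb R)}\big)\le\sqrt5\,N^{-m}\|v^{(m)}\|_{L^2(\mathbb R)} .
$$

After time $t$, the function $f_{\rm new}$ is a polynomial of degree below $m$, or zero if $m=0$. Multiply it by $\chi((\cdot-t)/\Lambda)$, where $\chi$ is smooth, equals $1$ on $(-\infty,1]$ and vanishes on $[2,\infty)$. This does not change the error at time $t$. It changes the $m$-th derivative by $O(1/\Lambda)$ on an interval of length $\Lambda$. Letting $\Lambda\to\infty$ gives

$$
\mathcal E[f_{\rm new}]\le\sqrt5\,N^{-m}\|g_{\rm new}\|_{w,t}. \tag{12}
$$

**The old part.** Now take $f_{\rm old}$ as the input. At all times from $t$ onwards, its window is a polynomial of degree below $N$. Hence $b=0$ at those times, and $e$ solves (5) with zero input. By stability, $e$ tends to zero. Integrating (7) gives

$$
\mathcal E[f_{\rm old}]^2=\int_t^\infty(\varepsilon^2+d^2)\,dt'\le e^{-2\gamma t}\int_0^\infty e^{2\gamma t'}(\varepsilon^2+d^2)\,dt' .
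$$

The transfer functions from $g_{\rm old}$ to $\varepsilon$ and $d$ are $s^{-m}H$ and $s^{-m}T$. We have $q(r)r^{-m}\le N^{-m}$. By Lemma B.3 and (8), both functions are holomorphic and bounded on $\operatorname{Re}s\ge-\gamma$, the singularity at $0$ being removable. On the line $\operatorname{Re}s=-\gamma$, their squared moduli sum to at most $17e^{2\gamma}N^{-2m}$.

Since $g_{\rm old}$ has compact support, the Paley–Wiener theorem and Plancherel's identity on this line give

$$
\mathcal E[f_{\rm old}]^2\le17N^{-2m}\int e^{-2\gamma(t-t'-1)}g_{\rm old}(t')^2dt'=17N^{-2m}\|g_{\rm old}\|_{w,t}^2 . \tag{13}
$$

The supports of $g_{\rm new}$ and $g_{\rm old}$ are disjoint up to a point. Thus (12), (13) and the Cauchy–Schwarz inequality prove (4).

**General inputs.** Let $\Omega$ be the supremum in (3), and set $f_1=N\int_0^{1/N}f(\cdot-h)\,dh$. Minkowski's inequality gives $\|f-f_1\|_{w,t}\le\Omega$. Also $f_1'=N(f-f(\cdot-1/N))$, so $\|f_1'\|_{w,t}\le N\Omega$. Apply (4) to $f-f_1$ with $m=0$ and to $f_1$ with $m=1$. This proves (3). ∎

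### C.2 Proof of Result 4.1

Let $f_J=\sum_iJ_i\mathbb 1_{[t_i,\infty)}$. Then $f-f_J$ is $L$-Lipschitz up to time $t$. Since $\int_0^\infty w=1+1/(2\gamma)\le13/2$, inequality (4) gives $\mathcal E[f-f_J]\le\sqrt{143}\,L/N\le12L/N$.

For $0<h\le1/N$,

$$
f_J(t-\tau)-f_J(t-\tau-h)=\sum_iJ_i\mathbb 1_{(\tau_i-h,\tau_i]}(\tau).
$$

Two of these intervals meet only if $|\tau_i-\tau_j|<1/N$. Their intersection has length at most $1/N$, and on it $w(\tau)\le e^{2\gamma/N}\sqrt{w(\tau_i)w(\tau_j)}$. The squared weighted norm of the sum is therefore at most $e^{2/11}Q/N$. Now apply (3) and note that $2\sqrt{22}\,e^{1/11}<11$. ∎

## D Proof of the exact asymptotics

### D.1 The transfer functions at frequencies of order $N$

For $\xi>2$, define $\vartheta=\arcsin(2/\xi)$ and

$$
x=\sin^2\frac\vartheta2,\qquad \varphi=\frac\xi2(1-\cos\vartheta)-\vartheta,\qquad \alpha=\sqrt{\frac{1-x}{1-2x}},\qquad \beta=\sqrt{\frac{x}{1-2x}} .
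$$

Then $\varphi'(\xi)=x$ and $1/\xi=\sqrt{x(1-x)}$. As $\xi$ increases, $x$ decreases strictly from $\frac12$ to $0$. Extend $x,\alpha$ evenly and $\varphi,\beta$ oddly to $\xi<-2$. Put $\eta=(-1)^{N+1}i$.

**Lemma D.1.** *With the right sides read as zero for $|\xi|\le2$, the following hold up to errors that tend to zero in $L^2(\mathbb R,\xi^{-2}d\xi)$:*

$$
\begin{aligned}
H(iN\xi)&\simeq\alpha^{-1}e^{-iN\varphi},\\
\rho(iN\xi)&\simeq\alpha e^{-iN\varphi}-\eta\beta e^{-iN(\xi-\varphi)},\\
T(iN\xi)&\simeq\bar\eta\,(\beta/\alpha)\,e^{-2iN\varphi}-e^{-iN\xi}.
\end{aligned}
$$

*Proof.* Let $\nu=n+\frac12$, and let $\mathsf H^{(2)}_\nu$ be the Hankel function. By DLMF §10.49(i),

$$
y_n(2iz)=i^{-n-1}e^{iz}\sqrt{\pi z/2}\;\mathsf H^{(2)}_\nu(z). \tag{14}
$$

Debye's expansion (DLMF §10.19(ii)) then reads

$$
y_n(2iz)=\Big(1-\frac{\nu^2}{z^2}\Big)^{-1/4}\exp\Big(i\Big[z-\sqrt{z^2-\nu^2}-\nu\arcsin\frac\nu z\Big]\Big)+O(1/\nu),
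$$

uniformly for $z/\nu$ in compact subsets of $(1,\infty)$. The $\nu$-derivative of the bracket is $-\arcsin(\nu/z)$. At $z=N\xi/2$ and $\nu=N\pm\frac12$, the right side is therefore $(\cos\vartheta)^{-1/2}e^{iN\varphi\mp i\vartheta/2}+O(1/N)$. Hence

$$
D(iN\xi)=\alpha e^{iN\varphi}+O(1/N),\qquad F(iN\xi)=\eta\beta e^{iN\varphi}+O(1/N).
$$

By (8) and conjugation, the three approximations hold uniformly on compact subsets of $\{|\xi|>2\}$. It remains to control the other frequencies.

For $0<|\xi|<2$, the $k$-th term of $G(N\xi)$ tends to $\binom{2k}k\xi^{-2k}$. These limits have infinite sum, so $H(iN\xi)\to0$. By (9), $|H(iN\xi)|^2\xi^{-2}\le\min(1,\xi^{-2})$. Dominated convergence proves the claim for $H$.

For $\rho$, equation (8) and Plancherel's identity give

$$
\int_{\mathbb R}|\rho(iN\xi)|^2\frac{d\xi}{\xi^2}=2\pi N\|R\|^2\longrightarrow\frac\pi2 .
$$

On the other hand,

$$
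\int_{|\xi|>2}(\alpha^2+\beta^2)\frac{d\xi}{\xi^2}=2\int_0^{1/2}\frac{dy}{\sqrt{1-4y^2}}=\frac\pi2 .
$$

Let $I=\{2+\delta\le|\xi|\le1/\delta\}$. The integral of $|\rho(iN\xi)|^2\xi^{-2}$ over $I$ tends to that of $(\alpha^2+\beta^2)\xi^{-2}$, because the cross term has phase $\xi-2\varphi$ with derivative $1-2x>0$. The two totals agree, so the limiting mass of $\rho$ outside $I$ tends to zero with $\delta$. The same holds for $T$, since $|T|\le|\rho|$ on the imaginary axis. The proposed approximations also have uniformly small mass outside $I$. This proves the other two claims. ∎

### D.2 Cutting wave packets in time

Define

$$
\mathcal W_Na(t')=\frac{\sqrt N}{2\pi}\int a(\xi)e^{iN\xi t'}d\xi,\qquad\text{so that}\qquad\|\mathcal W_Na\|_{L^2(\mathbb R)}^2=\frac1{2\pi}\|a\|_{L^2(\mathbb R)}^2 .
$$

A *packet* is a function $\mathcal W_N[ae^{-iN\psi}]$, where $a\in L^2$ is supported in $\{|\xi|>2\}$ and $\psi$ is real and smooth there. Neither $a$ nor $\psi$ depends on $N$. We call $\psi'$ the *delay* of the packet.

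**Lemma D.2.** *Let $v_1,v_2$ be packets with data $(a_1,\psi_1)$ and $(a_2,\psi_2)$, and suppose $\psi_1'\ne0$ almost everywhere. Then*

$$
\int_{-\infty}^0v_1\bar v_2\,dt'\longrightarrow
\begin{cases}\dfrac1{2\pi}\displaystyle\int_{\{\psi_1'<0\}}a_1\bar a_2\,d\xi,&\text{if }\psi_1=\psi_2,\\[2mm] 0,&\text{if }\psi_1'\ne\psi_2'\text{ almost everywhere.}\end{cases}
$$

*Proof.* Suppose first that $a_1$ is smooth with compact support in $\{\psi_1'>0\}$. One integration by parts gives $|v_1(t')|\le CN^{-1/2}/(1+|t'|)$ for $t'\le0$. If the support lies in $\{\psi_1'<0\}$, the same bound holds for $t'\ge0$. By linearity and density, for general $a_1$,

$$
\mathbb 1_{\{t'<0\}}v_1-\mathcal W_N\big[\mathbb 1_{\{\psi_1'<0\}}a_1e^{-iN\psi_1}\big]\longrightarrow0\quad\text{in }L^2(\mathbb R).
$$

The integral in the lemma is therefore

$$
\frac1{2\pi}\int_{\{\psi_1'<0\}}a_1\bar a_2\,e^{-iN(\psi_1-\psi_2)}d\xi+o(1).
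$$

This proves the first case. In the second, approximate the amplitude in $L^1$ by smooth functions compactly supported in $\{\psi_1'\ne\psi_2'\}$, and integrate by parts. ∎

### D.3 Proof of Result 4.3

**Finitely many steps.** Translate time so that $t=0$, and let $f=\sum_jJ_j\mathbb 1_{[-\tau_j,\infty)}$. By (7),

$$
N\mathcal E_N^2=N\int_{-\infty}^0(2\varepsilon b-\varepsilon^2-d^2)\,dt' . \tag{15}
$$

For $X=H,\rho,T$, the function $X(s)/s$ lies in the Hardy space of the right half-plane. Thus $\sqrt N\varepsilon$, $\sqrt Nb$ and $\sqrt Nd$ equal

$$
\mathcal W_N\Big[X(iN\xi)\sum_j\frac{J_je^{iN\xi\tau_j}}{i\xi}\Big]
$$

for the respective choices of $X$. We treat even and odd $N$ separately, so that $\eta$ is constant. By Lemma D.1, up to errors tending to zero in $L^2(\mathbb R)$, jump $j$ contributes the following packets.

| Signal | Amplitude divided by $J_j/(i\xi)$ | Delay |
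|---|---|---|
| $\sqrt N\varepsilon$ | $1/\alpha$ | $x-\tau_j$ |
| $\sqrt Nb$ | $\alpha$ | $x-\tau_j$ |
| $\sqrt Nb$ | $-\eta\beta$ | $1-x-\tau_j$ |
| $\sqrt Nd$ | $\bar\eta\beta/\alpha$ | $2x-\tau_j$ |
| $\sqrt Nd$ | $-1$ | $1-\tau_j$ |

For a fixed $j$, the first two packets have the same phase. Any other two distinct packets have different delays almost everywhere, because the ages are distinct and $x$ is strictly monotone in $|\xi|$.

All delays are nonzero almost everywhere, except that of the last packet when $\tau_j=1$. That packet has zero phase and is odd in time, so exactly half of its energy lies at negative times. Its cross terms vanish by Lemma D.2, applied with the other packet as $v_1$.

Let $h(\tau)$ equal $0$, $\frac12$ or $1$ according as $\tau<1$, $\tau=1$ or $\tau>1$. By Lemma D.2, the limit of (15) is

$$
\sum_j\frac{J_j^2}\pi\int_2^\infty\Big[(2-\alpha^{-2})\mathbb 1_{\{x<\tau_j\}}-\frac{\beta^2}{\alpha^2}\mathbb 1_{\{2x<\tau_j\}}-h(\tau_j)\Big]\frac{d\xi}{\xi^2}.
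$$

Here $\beta^2/\alpha^2=x/(1-x)$ and $2-\alpha^{-2}=1+x/(1-x)$. The measure $\xi^{-2}d\xi$ becomes $d\sqrt{x(1-x)}$ on $0<x<\frac12$. Differentiation confirms that

$$
\Gamma(x)=\int_0^x\frac y{1-y}\,d\sqrt{y(1-y)} .
$$

The integral for age $\tau$ is therefore

$$
\sqrt{\bar\tau(1-\bar\tau)}+\Gamma(\bar\tau)-\Gamma\big(\tfrac12\min(\tau,1)\big)-\tfrac12h(\tau)=\pi\kappa(\tau).
$$

**Bounded variation.** Take $f$ right-continuous, with total variation $\mathcal V$ on $(-\infty,t]$. For $\delta>0$, let $f_\delta$ be the step function formed by its finitely many jumps of absolute size above $\delta$. Put $g=f-f_\delta$.

All jumps of $g$ have size at most $\delta$. By compactness, $|g(t')-g(t'-h)|\le2\delta$ for all $t'\le t$ once $h$ is small enough. Moreover,

$$
\int_{-\infty}^t|g(t')-g(t'-h)|\,dt'\le h\mathcal V.
$$

Hence (3) gives $\limsup_NN\mathcal E[g]^2\le176\,\delta\mathcal V$. Since $|\mathcal E[f]-\mathcal E[f_\delta]|\le\mathcal E[g]$, the result follows by letting $N\to\infty$ and then $\delta\to0$. ∎

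## E Proof of Result 4.4

**(a)** Divide the window into $2N$ equal intervals, and place on each a tent function of slope $\pm L$. The tents are orthogonal and have equal norms. Their squared norms sum to $L^2/(48N^2)$.

Give the tents independent random signs. By Bessel's inequality, projection onto an $N$-dimensional space retains at most half of this energy in expectation. For some choice of signs, the squared distance to the polynomials of degree below $N$ is thus at least $L^2/(96N^2)$. This proves (a).

**(b)** The upper bound is Result 4.1 with $L=0$. For the lower bound, we use the transition formula

$$
\nu^{1/3}\,\mathsf H^{(2)}_\nu(\nu+a\nu^{1/3})\longrightarrow2^{4/3}e^{i\pi/3}\operatorname{Ai}\big(2^{1/3}e^{i\pi/3}a\big),
$$

which holds locally uniformly in $a\in\mathbb C$ as $\nu\to\infty$ (DLMF §§10.19(iii), 10.20).

Put $z=N+aN^{1/3}$. By (14), $D(2iz)$ is a nonvanishing factor times

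$$
N^{1/3}\big(\mathsf H^{(2)}_{N-1/2}(z)-i\,\mathsf H^{(2)}_{N+1/2}(z)\big).
$$

This expression converges locally uniformly to a nonzero multiple of $\operatorname{Ai}(2^{1/3}e^{i\pi/3}a)$. The first zero of $\operatorname{Ai}$ is $-a_1$, with $a_1=2.338\ldots$. By Hurwitz's theorem, $D$ has a zero $s_N$ with

$$
N^{-1/3}\operatorname{Re}s_N\longrightarrow-\sqrt3\,2^{-1/3}a_1=-3.21\ldots
$$

For a unit step at time $0$, the Laplace transform of $\varepsilon$ is $1/(sD(s))$, which has a pole at $s_N$. For $t>1$, the error is a polynomial of degree below $N$, so $|\varepsilon(t)|\le\|Z\|\,\mathcal E_N(t)=N\mathcal E_N(t)$. If $\mathcal E_N(t)$ were $O(e^{-4N^{1/3}t})$, this Laplace transform would be holomorphic in $\operatorname{Re}s>-4N^{1/3}$. For large $N$ that half-plane contains $s_N$, a contradiction. ∎
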